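# Mixed-Length Embedding Tables Are Asymptotically Memory-Optimal for Independent Objects and Spread Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation models spend nearly all of their memory on tables with one row per object. We ask whether any other architecture could predict better in the same memory. Objects have independent latent descriptions of any kind, and each query has an arbitrary bounded loss over finitely many predictions. Memory is expected code length, the encoder sees the latents, and computation is free. Take $n$ objects in a fixed number of equal, uniformly queried features, and $b$ bits per object, with $1\ll b\ll n$. We prove that every model can be replaced by a table with variable-length rows that uses $1+o(1)$ times the memory and adds $o(1)$ loss. Each row is computed from its own object and a shared header, which has $O(b^2)$ bits at fixed accuracy. For $b\ll\sqrt n$ no header is needed. The bounds are non-asymptotic and hold for every sufficiently spread query distribution. For tables of this kind with polynomially small overhead, the threshold $\sqrt n$ and the header size $b^2$ are both optimal up to factors $n^{o(1)}$.

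## I. Introduction

A large recommendation model stores a row for every user, item and other categorical value. To make a prediction, it fetches a few rows and passes them through a comparatively tiny shared network [2]. Ginart, Naumov, Mudigere, Yang and Zou [1] showed that much memory is saved when the size of a row grows with the popularity of its object. They also derived the best sizes for a rank-additive block matrix under squared loss.

Their analysis finds the best member of one family of models. It leaves open whether the family is the right one. A general model may encode all objects jointly and consult its entire memory on every query. Tensor factorizations [3] and table-free networks [4] try to profit from this freedom. We show that, for independent objects and spread queries, the freedom is asymptotically worth nothing, whatever function relates the objects to the labels.

Section II formulates the problem, and Section III defines the embedding layer. Section IV states the results. All proofs are in the Appendix.

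**Summary of Contributions:**

**(1)** For independent objects and spread queries, we convert any $B$-bit model into an embedding table with nearly the same loss. The rows take $B$ bits in total, plus a logarithmic overhead per row. We assume no low rank, smoothness or bound on the latent dimension.

**(2)** For two uniformly queried features, we find the worst-case exponent of the shared memory that such a table needs. With polynomially small overhead, it needs none below $B=n^{3/2}$ and about $(B/n)^2$ bits above. At $B$ of order $n^2$, a small header no longer suffices.

**(3)** For independently queried features with identically distributed objects, we derive the optimal sizing rule. It extends the inverse-spectrum rule of [1] to nonlinear targets and, in the range where no header is needed, compares it with all architectures.

## II. Background & Problem Formulation

There are $n$ objects. Object $i$ has a latent description $x_i\sim P_i$ in a standard Borel space, and the $x_i$ are independent. A query $e$ is drawn from a distribution $\Pi$ on a finite set, independently of $x$. It involves a set $[e]$ of $\kappa\ge2$ objects. Several queries may involve the same set, which accounts for context.

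Predictions lie in a finite set $\mathcal A$ with $|\mathcal A|\ge2$. Answering $a$ costs $\ell_e(x_{[e]},a)\in[0,1]$. For example, $\ell_e$ can be the expected squared error of a discretized click probability, where the true probability is any neural network applied to the latents. The laws $P_i$ and $\Pi$ and the functions $\ell_e$ are known. The latents are what must be remembered.

**Definition: Model.** *A model has a random seed $\omega$ independent of $x$. From $(x,\omega)$, possibly with further randomness, it produces a string $W$ in a prefix-free code that may depend on $\omega$. It answers each query by an arbitrary function of $(e,W,\omega)$. Its size is $\mathbb E|W|$ and its loss is the expected value of $\ell_e$.*

**Related Works.** The analysis in [1], and later allocation rules such as [5], work within a fixed architecture. The closest optimality results known to us concern inner products. Ordentlich and Polyanskiy [6] find the exact distortion-rate function for the product of two separately encoded Gaussian matrices, and attain it by coding each vector on its own. Alon and Klartag [7] find, up to constants, the memory needed to store all pairwise inner products approximately. We treat every target function and compete with joint encoders.

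Locally decodable source coding [8] recovers single source symbols, whereas our loss couples several objects. In graph theory, the implicit graph conjecture [9] asked whether short global descriptions always yield short vertex labels. It is false [10]. Theorem 1 is a positive result of that type for average loss and independent objects.

Our proofs use known tools. Lemma 3 adapts the pinning, or correlation rounding, argument of [11], [12], [13]. Rows are coded with the strong functional representation lemma [14]. The lower bound combines the local decoding of low-degree polynomials [15] with a conditional disclosure of secrets gadget [16]. The square-root protocol of Aaronson and Wigderson [17] suggested that construction.

## III. Mixed-Length Embedding Layer

**Definition: Table.** *A table is a model whose memory consists of a header $H=H(x,\omega)$ and rows $R_i=R_i(x_i,H,\omega)$. It answers $e$ from $(e,H,\omega)$ and the rows $(R_i)_{i\in[e]}$ only. Each string lies in a prefix-free code, which may depend on $\omega$ and, for the rows, on $H$.*

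The rows play the role of the mixed dimension vectors of [1], and the header plays the role of the learned projections and network weights. There are three differences.

- Rows are bit strings whose length may depend on their content. All sizes are expected lengths.
- The downstream function is unrestricted.
- A row depends on other objects only through the header. This restriction strengthens our upper bounds, and our lower bounds rely on it.

The conversion from a model to a table is given in Algorithm 1. Step 1 makes decoding local, but it multiplies the information to be stored. Steps 2 and 3 win this factor back.

> **Algorithm 1: From a model to a table**
>
> 1. Consider $k$ independent draws of the whole vector $x$ from its posterior given the model's memory. Let $U_i$ list the $k$ drawn values of object $i$.
> 2. Choose a small random set $S$ of objects. Replace their latents by values taken from the seed, and encode $U_S$ in the header.
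> 3. For each other object, encode in its row a fresh draw of $U_i$ given $x_i$ and the variables of step 2.
> 4. Answer a query with the prediction of least average loss over the $k$ draws.

## IV. Theoretical Framework

Logarithms are binary unless written $\ln$. Let $\Pi[T]$ be the probability that $[e]=T$. Let $p_i=\Pr[i\in[e]]$ be the popularity of object $i$, and let $p=\max_ip_i$.

**Definition: Spread.** *The spread parameter of $\Pi$ is*
$$\rho=\max_j\sum_{T\ni j,\ |T|=\kappa-1}\ \max_{i\notin T}\Pi[T\cup\{i\}].$$

For $\kappa=2$, this is the probability of the most frequent pair. If a query picks one object from each of $\kappa$ disjoint features independently, then $\rho\le(\kappa-1)p^2$.

### A. Optimality in the Memory-Limited Regime

As in the memory-limited regime of [1], the encoder has full knowledge of the target.

**Theorem 1.** *Consider any model of size at most $B>0$ and loss $D$. Let $0<\varepsilon<1$ and $k=\lceil 8\varepsilon^{-2}\ln|\mathcal A|\rceil$, and suppose that*
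$$16\,\kappa\rho kB\le\varepsilon^3.\tag{1}$$

*(1) There is a table with loss at most $D+\varepsilon$, with a header of size at most $8\rho(kB/\varepsilon)^2+6$, and with rows of total size at most*
$$B+n\big(\log(1+B/n)+5\big).\tag{2}$$

*(2) Suppose also that*
$$2\kappa p\rho\,(kB)^2\le\varepsilon^4.\tag{3}$$
*Then there is a table with no header, loss at most $D+2\varepsilon$ and size at most (2).*

The bounds do not depend on the latent spaces or on the functions $\ell_e$. In part (2), each row is computed from its own latent and the seed alone.

**Uniform example.** Take $\kappa$ equal features, queried independently and uniformly, with $\kappa$ and $|\mathcal A|$ fixed. Put $b=B/n$. Then $p=\Theta(1/n)$ and $\rho=\Theta(1/n^2)$. At fixed $\varepsilon$, condition (1) holds for $b=o(n)$, and the header has $O(b^2+1)$ bits regardless of the number of objects. Condition (3) holds for $b=o(\sqrt n)$. The overhead in (2) is $o(B)$ once $b\to\infty$. Letting $\varepsilon\to0$ slowly gives the statement in the abstract.

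Under heavy skew, a few pairs are too frequent for (1) to hold. They can be memorized in the header, much as in the wide part of [18].

**Corollary 1.1.** *Take two features with $m$ objects each, one query per pair, and fixed $|\mathcal A|$. Let the features be queried independently, by Zipf laws with any fixed exponents $\alpha_1,\alpha_2\ge0$. If $B/m\to\infty$ and $B/m^2\to0$, then every model of size $B$ is matched, up to $o(1)$ in loss, by a table of size $(1+o(1))B$ whose header has size $o(B)$.*

Theorem 1 also turns communication lower bounds into memory lower bounds for all models. Call a problem *homogeneous* if:

- a query picks one object from each feature independently;
- the objects of a feature are identically distributed;
- the loss depends on the latents but not on the object indices.

In such a problem, let $\kappa$ players each hold one latent of a single query. Each sends one prefix-free message to a referee, who makes the prediction. Let $C(D)$ be the infimum of the expected total message length, with public randomness and loss at most $D$.

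**Corollary 1.2.** *Consider a homogeneous problem with $m$ uniformly queried objects per feature. Loss $D$ is attainable with any size above $mC(D)$. Conversely, under (1) and (3), every model of size $B$ and loss $D$ satisfies*
$$B+n\big(\log(1+B/n)+5\big)\ge m\,C(D+2\varepsilon).$$

### B. When Shared Parameters Are Necessary

One might expect the header to be dispensable whenever it is small compared with the rows. This is false.

**Theorem 2.** *Consider two features of $n/2$ objects each, uniform queries and 0–1 loss.*

*(1) For every $\beta\in[1/2,1)$ there is a sequence of problems with $n\to\infty$ and $|\mathcal A|=n^{o(1)}$, and there are numbers*
$$B=n^{1+\beta+o(1)},\qquad h=n^{2\beta+o(1)},\qquad\theta=n^{-o(1)},$$
*with the following properties. Some model of size $B$ has zero loss. Every table with header size at most $h$ and loss at most $\theta$ has rows of total size at least $(1+\theta)B$.*

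*(2) There is a problem with $|\mathcal A|=2$ in which a model of size $B=n^2/4$ has zero loss, while every table with loss $o(1)$ and header size $o(B)$ has size at least $(2-o(1))B$.*

To compare the two theorems, let $B=n^{1+\beta}$ with $0<\beta<1$, and let $|\mathcal A|\le n$. Allow excess loss $n^{-\gamma}$ and relative excess size $n^{-\gamma}$, for a small fixed $\gamma>0$.

| Budget | Header that always suffices | Header that is sometimes necessary |
|---|---|---|
| $0<\beta<1/2$ | none | none |
| $1/2\le\beta<1$ | $n^{2\beta+6\gamma+o(1)}$ | $n^{2\beta-o(1)}$ |

At $B=n^{3/2}$, the worst-case shared memory thus jumps from zero to about $n$ bits. The cause is coordination. Above the threshold, it can pay for users to decide jointly what to remember, in view of the items that are actually present.

### C. Popularity-Based Sizing

Let $c=(c_i)$ be independent channels that map each $x_i$ to a description $U_i$. Let $\mathcal L(c)$ be the least loss of a predictor that sees $e$ and $U_{[e]}$. For a price $\lambda>0$ per bit, consider
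$$\min_c\ \mathcal L(c)+\lambda\sum_iI(x_i;U_i).\tag{4}$$

**Corollary 1.3.** *Suppose the latent spaces are finite. Then (4) has a minimizer $c$. Put $b_i=I(x_i;U_i)$ and $B=\sum_ib_i$.*

*(1) A table with no header and row sizes at most $b_i+\log(b_i+1)+5$ has loss $\mathcal L(c)$. If $B>0$ satisfies (1) and (3), no model of size $B$ has loss below $\mathcal L(c)-2\varepsilon$.*

*(2) If the problem is homogeneous, each feature $f$ has a convex nonincreasing function $D_f$ such that all of its objects satisfy*
$$b_i\in\arg\min_{b\ge0}\ \{p_iD_f(b)+\lambda b\}.$$

Within a feature, a more popular object therefore never gets a smaller $b_i$. If $b_i>0$ and $D_f$ is differentiable at $b_i$, the rule reads $-D_f'(b_i)=\lambda/p_i$. The rule of [1] has the same form, with the tail sum of squared singular values in place of $D_f$. A curve with $-D_f'(b)\propto b^{-1/\alpha}$ gives their power law $b_i\propto p_i^\alpha$.

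### D. Distillation in the Data-Limited Regime

A learner with limited data cannot see $x$, so it cannot build the table of Theorem 1. Local decoding is still available, at a cost in memory of the factor $k$.

**Theorem 3.** *Let a model of size at most $B$ and loss $D$ be trained on data with any conditional law given $x$. Under (1), one can compute a header and $n$ rows from the trained model and a seed alone, with the following properties.*

- *Each prediction reads only the header, the seed and the $\kappa$ queried rows.*
- *The loss is at most $D+\varepsilon$.*
- *The header obeys the bound of Theorem 1, and the rows obey (2) with $kB$ in place of $B$.*

## V. Conclusion

For independent objects and spread queries, a table of unequal rows under a small shared component is an asymptotically optimal use of memory, whatever the target function. The results are information-theoretic. The codebooks may be exponentially large, and the constants are too weak for deployed sizes. We do not know whether the factor $k$ in Theorem 3 can be removed. We also do not know whether jointly encoded rows can dispense with the header above $n^{3/2}$ bits at no cost in size.

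## Appendix: Theoretical Details

Part A collects four lemmas. Part B proves Theorems 1 and 3, Part C proves Theorem 2, and Part D proves the corollaries. Parts A and B use only that $\Pi$ has total mass at most one.

We use the following standard facts.

- The expected length of a prefix-free code is at least the entropy of its codeword.
- Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- For a product measure $Q$, we have $\sum_i\mathrm{KL}(\mu_i\|Q_i)\le\mathrm{KL}(\mu\|Q)$. In particular, $\sum_iI(\xi_i;V)\le I(\xi;V)$ for independent $\xi_i$. We call both statements *superadditivity*.

### A. Four Lemmas

**Lemma 1** (Li and El Gamal [14], conditional form). *Let $X,Y,V$ be standard Borel with $I=I(X;Y\mid V)<\infty$. There are a seed $\omega$ independent of $(X,V)$ and a function $Y'=g(X,V,\omega)$ such that $(X,Y',V)$ has the law of $(X,Y,V)$, and the entropy of $Y'$ given $(V,\omega)$ is at most $I+\log(I+1)+4$.*

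Hence an encoder that knows $(X,V,\omega)$ can convey $Y'$ to a decoder that knows $(V,\omega)$ with a prefix-free string of expected length at most $I+\log(I+1)+5$. We call this *simulating* the channel.

**Lemma 2** (Shearer's inequality). *Let $Q$ be a product measure, and let $S$ be a random set with $\Pr[i\in S]\le\delta$ for every $i$. Then $\mathbb E_S\,\mathrm{KL}(\mu_S\|Q_S)\le\delta\,\mathrm{KL}(\mu\|Q)$ for every $\mu$.*

*Proof.* Let $Z\sim\mu$ and $a_i=\mathbb E\,\mathrm{KL}(P_{Z_i|Z_{<i}}\|Q_i)$. The chain rule gives $\sum_ia_i=\mathrm{KL}(\mu\|Q)$. By convexity, conditioning on fewer variables cannot increase a term. So $\mathrm{KL}(\mu_S\|Q_S)\le\sum_{i\in S}a_i$. Take expectations. ∎

For a set $A$ disjoint from $S$, define the conditional total correlation
$$\mathrm{TC}(Z_A\mid Z_S)=\mathbb E\,\mathrm{KL}\Big(P_{Z_A|Z_S}\,\Big\|\,\bigotimes_{i\in A}P_{Z_i|Z_S}\Big).$$

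**Lemma 3** (Pinning). *For every $\delta>0$ there is a random set $S$, whose law depends only on $\Pi$ and $\delta$, such that $\Pr[i\in S]\le\delta$ for every $i$ and the following holds. If $Z=(Z_i)$ is independent of $S$ and $\mathrm{KL}(P_Z\|Q)\le M$ for some product measure $Q$, then*
$$\mathbb E_S\sum_{e:\,[e]\cap S=\emptyset}\Pi(e)\,\mathrm{TC}(Z_{[e]}\mid Z_S)\le\frac{\exp(\delta)\,\rho M}{\delta}.$$

*Proof.* For $|T|=\kappa-1$, put $w(T)=\max_{i\notin T}\Pi[T\cup\{i\}]/\rho$. Then $\sum_{T\ni j}w(T)\le1$ for every $j$. Give each $T$ an independent Poisson clock of rate $w(T)$. Let $S_t$ be the union of the sets whose clocks have rung by time $t$. Then $\Pr[i\notin S_t]\ge\exp(-t)$. Take $S=S_t$ with $t$ uniform on $[0,\delta]$.

For a fixed set $A$ and $i\notin A$, let $d_i(A)=\mathbb E\,\mathrm{KL}(P_{Z_i|Z_A}\|Q_i)$. Superadditivity and the chain rule give
$$\sum_{i\notin A}d_i(A)\le M,\qquad d_i(A\cup T)-d_i(A)=I(Z_i;Z_T\mid Z_A)\quad(i\notin A\cup T).\tag{5}$$

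Define $S_t^i$ like $S_t$, but using only the sets that avoid $i$. Put $g_i(t)=\mathbb E\,d_i(S^i_t)\ge0$. The event $i\notin S_t$ is independent of $S_t^i$, and on this event $S_t=S_t^i$. The first part of (5) therefore gives $\sum_ig_i(\delta)\le\exp(\delta)M$. The second part gives
$$g_i'(t)=\sum_{T\not\ni i}w(T)\,\mathbb E\,I(Z_i;Z_T\mid Z_{S_t^i}).$$

By the chain rule, $\mathrm{TC}(Z_{[e]}\mid Z_A)\le\sum_{i\in[e]}I(Z_i;Z_{[e]\setminus i}\mid Z_A)$. Also $\Pi[T\cup\{i\}]\le\rho\,w(T)$. So, at a fixed $t$, the left side of the lemma is at most $\rho\sum_ig_i'(t)$. Average over $t\in[0,\delta]$. ∎

Now fix a model of size at most $B$ and loss $D$. Write $\bar W=(W,\omega)$, so that $I(x;\bar W)\le B$. Given $\bar W$, draw $x^1,\dots,x^k$ from the posterior of $x$, independently of each other and of $x$. Put $U_i=(x_i^1,\dots,x_i^k)$. With ties broken in a fixed way, define
$$\hat a_e(U_{[e]})=\arg\min_{a\in\mathcal A}\ \frac1k\sum_{s=1}^k\ell_e(x^s_{[e]},a).$$

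**Lemma 4** (Local decoding). *The predictor $\hat a$ has loss at most $D+\sqrt{\ln|\mathcal A|/(2k)}\le D+\varepsilon/4$.*

*Proof.* Fix $e$ and $\bar W$. Let $L(a)$ be the posterior expected loss, $\hat L(a)$ the average over the $k$ draws, and $a^*$ the model's answer. Since $x$ is conditionally independent of the draws, the loss of $\hat a$ is $\mathbb EL(\hat a)$. Since $\hat L(\hat a)\le\hat L(a^*)$ and $\mathbb E\hat L(a^*)=L(a^*)$,
$$\mathbb EL(\hat a)-L(a^*)\le\mathbb E\max_a\big(L(a)-\hat L(a)\big).$$
By Hoeffding's lemma, each difference is sub-Gaussian with variance proxy $1/(4k)$. The maximal inequality gives the bound. ∎

### B. Proofs of Theorems 1 and 3

Set $\delta=4\rho kB/\varepsilon^2$. By (1), $\kappa\delta\le\varepsilon/4$. In particular $\delta\le1/8$, and since $k\ge6$ we have $\exp(\delta)(k+1)\le2k$. Draw $S$ from Lemma 3, independently of everything else. Put
$$Z_i=(x_i,U_i),\qquad\Theta=(S,Z_S).$$
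We call this joint law *ideal*, and begin with three estimates under it.

**Queried objects are nearly independent given $\Theta$.** Given $\bar W$, the vector $Z$ consists of $k+1$ independent posterior draws. By convexity and the independence of the latents,
$$\mathrm{KL}\Big(P_Z\,\Big\|\,\bigotimes_iP_i^{\otimes(k+1)}\Big)\le(k+1)\,I(x;\bar W)\le(k+1)B.$$
Lemma 3 gives
$$\mathbb E_S\sum_{e:\,[e]\cap S=\emptyset}\Pi(e)\,\mathrm{TC}(Z_{[e]}\mid Z_S)\le\frac{2\rho kB}\delta=\frac{\varepsilon^2}2.\tag{6}$$

**$\Theta$ reveals little about the other latents.** Let $Q=\bigotimes_iP_i^{\otimes k}$. By convexity, $\mathbb E\,\mathrm{KL}(P_{U|x}\|Q)\le\mathbb E\,\mathrm{KL}(P_{U|\bar W}\|Q)\le kB$. Apply Lemma 2 to $P_{U|x}$ for each $x$. This gives
$$\mathbb E_S\,I(x_{S^c};Z_S)=\mathbb E_S\,I(x_{S^c};U_S\mid x_S)\le\mathbb E\,\mathrm{KL}(P_{U_S|x}\|Q_S)\le\delta kB.\tag{7}$$

**The rows carry at most $B$ bits of information.** Let $b_i=I(x_i;U_i\mid\Theta)$. The event $i\in S$ contributes nothing to $b_i$. Fix $S$ and $i\notin S$. Since $U$ is independent of $x$ given $\bar W$,
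$$I(x_i;U_i\mid Z_S)\le I(x_i;U_i,Z_S)\le I(x_i;\bar W,x_S).$$
By superadditivity, the right sides sum to at most $I(x_{S^c};\bar W\mid x_S)\le B$. Hence
$$\sum_ib_i\le B.\tag{8}$$
The factor $k$ does not appear in (8).

For $i\notin S$, let $c_i(\cdot\mid x_i,\Theta)$ be the ideal conditional law of $U_i$.

**Proof of Theorem 1(1).** Put $S$ in the seed, together with an independent copy $\tilde x_S$ of $x_S$. The vector $(\tilde x_S,x_{S^c})$ has the law of $x$. The header simulates the channel from this vector to $U_S$, with $(S,\tilde x_S)$ known to both sides. Then $\Theta=(S,\tilde x_S,U_S)$ is a function of the header and the seed, and $(x_{S^c},\Theta)$ has its ideal law. By (7) and Lemma 1, the header has size at most
$$2\delta kB+6=8\rho(kB/\varepsilon)^2+6.$$

For $i\notin S$, row $i$ simulates $c_i$ with its own independent seed. The other rows are empty. Lemma 1, (8) and the concavity of the logarithm give (2).

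Queries that meet $S$ have probability at most $\kappa\delta\le\varepsilon/4$, and are answered arbitrarily. Every other query is answered by applying $\hat a_e$ to the decoded rows. Given $\Theta$, the latents and decoded rows of such a query have the law
$$P_{x_{[e]}|\Theta}\cdot\prod_{i\in[e]}c_i.$$
The expected divergence of the ideal law from this one is $\mathbb E\,\mathrm{KL}(P_{U_{[e]}|x_{[e]},\Theta}\|\prod_ic_i)$. By the chain rule, this is one of two nonnegative terms that sum to $\mathrm{TC}(Z_{[e]}\mid Z_S)$. By (6), Pinsker's inequality and Cauchy–Schwarz, the change of law costs at most $\varepsilon/2$ in loss. With Lemma 4, the total loss is at most $D+\varepsilon/4+\varepsilon/4+\varepsilon/2$. ∎

**Proof of Theorem 1(2).** Now put all of $\Theta$ in the seed, drawn from its ideal marginal and independently of $x$. For $i\notin S$, define a channel in two stages. First turn $x_i$ into $\hat x_i$ by a maximal coupling of $P_i$ with the ideal conditional law $P_{x_i|\Theta}$. Then draw $U_i\sim c_i(\cdot\mid\hat x_i,\Theta)$.

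By data processing, this channel has conditional mutual information at most $b_i$. Row $i$ simulates it with an independent seed, which gives (2). Simulation preserves the joint law of $(x,U,\Theta)$, so we may compute the loss in the two-stage experiment.

Given $\Theta$, the pairs $(\hat x_i,U_i)$ are independent with laws $P_{Z_i|\Theta}$. By (6) and the same accounting as before, the loss is at most $D+\varepsilon$ if it is measured at $\hat x$. Measuring it at $x$ adds at most
$$\mathbb E\sum_{i\notin S}p_i\,\mathrm{TV}(P_{x_i|\Theta},P_i)\le\sqrt{\frac{\kappa p}2\ \mathbb E_S\sum_{i\notin S}I(x_i;Z_S)}\le\sqrt{\frac{\kappa p\,\delta kB}2}.$$
The first step uses Pinsker's inequality, Cauchy–Schwarz and $\sum_ip_i\le\kappa$. The second uses superadditivity and (7). The last expression equals $\sqrt{2\kappa p\rho}\,kB/\varepsilon$, which is at most $\varepsilon$ by (3). ∎

**Proof of Theorem 3.** A trained model is a model in the sense of Section II, so Lemma 4 applies. Keep $\delta$, $S$ and $Q$ as above, with $S$ in the seed.

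The header simulates the channel from $\bar W$ to $U_S$. By Lemma 2, its information is at most $\mathbb E\,\mathrm{KL}(P_{U_S|\bar W}\|Q_S)\le\delta kB$.

Row $i\notin S$ independently simulates $P_{U_i|\bar W,U_S}$, with $(S,U_S)$ known to both sides. Its information is at most $\mathbb E\,\mathrm{KL}(P_{U_i|\bar W,U_S}\|Q_i)$. By the first part of (5), applied to $P_{U|\bar W}$, these terms sum to at most $kB$. Lemma 1 gives both size bounds.

Apply Lemma 3 to $P_{U|\bar W}$ and average over $\bar W$. As in (6), replacing the law of $U_{[e]}$ given $(\bar W,U_S)$ by the product of its marginals costs at most $\varepsilon/2$ in average total variation. Under either law, $x$ is independent of the draws given $\bar W$. Queries that meet $S$ add at most $\varepsilon/4$, and Lemma 4 adds $\varepsilon/4$. ∎

### C. Proof of Theorem 2

Let $h_2$ denote binary entropy. We need a form of Fano's inequality.

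**Lemma 5.** *Let $\xi,V$ be random variables and $q\ge2$. Suppose each value $v$ of $V$ determines a set $E_v$ and a number $r_v\in[0,\bar r]$ with $P_\xi(E_v)\le q^{-r_v}$. Put $\varphi=\Pr[\xi\notin E_V]$. Then*
$$I(\xi;V)\ge(\mathbb E\,r_V-\bar r\varphi)\log q-h_2(\varphi).$$

*Proof.* Let $\varphi_v=\Pr[\xi\notin E_v\mid V=v]$. Data processing through the indicator of $E_v$ gives $\mathrm{KL}(P_{\xi|v}\|P_\xi)\ge(1-\varphi_v)r_v\log q-h_2(\varphi_v)$. Average over $v$ and use the concavity of $h_2$. ∎

**The problem.** Fix a prime $q\ge3$ and integers $m\ge2$ and $L\ge1$. Put
$$F=q^m,\quad v=\binom{m+q-2}{m},\quad G=LF,\quad J=\frac{F-1}{q-1},\quad N=GvLJ.$$
Polynomials of total degree at most $q-2$ on $\mathbb F_q^m$ form a function space of dimension $v$. Choose a set $\Gamma$ of $v$ points on which they interpolate arbitrary values. Each such polynomial sums to zero over every line, because $\sum_{z\in\mathbb F_q}z^d=0$ for $0\le d\le q-2$. There are $J$ lines through each point.

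*Users* are triples $i=(g,u,c)\in[L]\times\mathbb F_q^m\times[v]$. The latent of user $i$ consists of independent uniform symbols $X_i[s,\alpha]\in\mathbb F_q$, for $s\in[G]$ and $\alpha\in\mathbb F_q$.

*Items* are pairs $j=(s,t)\in[G]\times\Gamma$, so $n=2Gv$. Item $j$ has independent uniform *targets* $\tau_{jg}\in\mathbb F_q$ for $g\in[L]$. For each $g$ and each line $\Lambda$ through $t$, it also has a *gadget* $(r,(z_u)_{u\in\Lambda\setminus t})$ of field elements, uniform subject to
$$\sum_uz_u=\tau_{jg}\,r.$$
The $N$ gadgets are independent given the targets. Define the *tokens* $Y_j[g,u,\alpha]=z_u+\alpha r$.

A prediction for user $i=(g,u,c)$ and item $j=(s,t)$ is a triple in $\mathbb F_q^3$. It is correct if it has the form
$$\big(\alpha,\ X_i[s,\alpha],\ Y_j[g,u,\alpha]\big)$$
for some $\alpha$. We call its first entry the *choice*. If $u=t$, the query is *trivial* and every prediction is correct. There are $N(q-1)v$ nontrivial queries.

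Fix a gadget with target $\tau$, and fix choices $(\alpha_u)_{u\in\Lambda\setminus t}$. Call the choices *aligned* if $\tau+\sum_u\alpha_u=0$. The gadget is uniform on a space of dimension $q-1$, and the chosen tokens $(z_u+\alpha_ur)_u$ are a linear function of it. The kernel is given by $z_u=-\alpha_ur$ and $r(\tau+\sum_u\alpha_u)=0$. Therefore:

- for aligned choices, the $q-1$ tokens are uniform subject to having sum zero;
- for other choices, they are uniform on $\mathbb F_q^{q-1}$.

**A model with zero loss.** Store all $GvL=N/J$ targets. They determine polynomials $f_{s,g}$ of degree at most $q-2$ with $f_{s,g}(t)=\tau_{(s,t),g}$ for all $t\in\Gamma$. Always choose $\alpha=f_{s,g}(u)$.

Each user then needs one symbol for each $s$. This takes $G^2v=N(q-1+1/J)$ symbols. By the line identity, all choices are aligned, so each gadget needs only $q-2$ symbols. Since $J>q$, the size is
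$$B=\big\lceil N(2q-3+2/J)\log q\big\rceil=N\big(2q-3+o(1)\big)\log q.\tag{9}$$
Here and until the choice of parameters, $o(1)$ refers to $q\to\infty$, uniformly in $m$ and $L$.

**Two runs of a table.** Consider a table with header size at most $h=GvL$ and loss at most $q^{-3}$. Its error rate $\eta$ on nontrivial queries is at most $2q^{-3}$. Let $X$ and $Y$ denote all user latents and all item latents, and let $\bar H=(H,\omega)$. Let $B_X$ and $B_Y$ be the total sizes of the user rows and of the item rows.

Draw a conditionally independent copy $Y'$ of $Y$ given $(X,\bar H)$, and run the table on $(X,Y')$ too. The two runs have the same law. They share the header and all user rows. Let $\Delta$ be the probability that their choices differ on a uniformly random nontrivial query.

*User rows.* Let $V$ consist of the user rows and $(\bar H,Y,Y')$. It determines all answers in both runs. Since $X$, $Y$ and $\omega$ are independent, $I(X;\bar H,Y)\le h$. By the conditional independence of $Y'$,
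$$I(X;Y'\mid\bar H,Y)\le I(X,Y;Y'\mid\bar H)=I(X;Y'\mid\bar H)\le h.$$
Thus $I(X;V)\le B_X+2h$.

For a nontrivial query $(i,(s,t))$, apply Lemma 5 to $\xi=X_i[s,\cdot]$ and to the event that both runs report the correct user symbol. Take $r_V=2$ if the choices differ and $r_V=1$ otherwise. The failure probability averages to at most $2\eta$. Now average over $t\in\Gamma$, using the bound $0$ for trivial queries, and sum over $(i,s)$. Superadditivity and the concavity of $h_2$ give
$$B_X+2h\ge N(q-1)\big[(1+\Delta-4\eta)\log q-h_2(2\eta)\big].\tag{10}$$

*Item rows.* Now let $V$ consist of the item rows and $(\bar H,X)$. It determines all answers of the first run. Writing $\tau$ for the vector of targets, we have $I(Y;V\mid\tau)\le B_Y+h$.

For a gadget $(j,g,\Lambda)$ and $c\in[v]$, consider the $q-1$ queries between $j$ and the users $(g,u,c)$ with $u\in\Lambda\setminus t$. These *groups* partition the nontrivial queries. Let $\sigma$ be the probability that the choices in a uniformly random group are aligned.

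Conditionally on $\tau$, apply Lemma 5 to the gadget and to the event that all tokens reported in the group are correct. Take $r_V=q-2$ for aligned choices and $r_V=q-1$ otherwise. The failure probability averages to at most $(q-1)\eta$. Averaging over $c$ and summing over gadgets gives
$$B_Y+h\ge N\big[(q-1-\sigma-(q-1)^2\eta)\log q-1\big].\tag{11}$$

*Alignment forces the runs to differ.* Let $\chi$ be the average over $(j,g)$ of $\Pr[\tau_{jg}=\tau'_{jg}]$. By Lemma 5, superadditivity and data processing,
$$GvL\,(\chi\log q-1)\le I(\tau;\tau')\le I(Y;X,\bar H)\le h.$$
So $\chi\le2/\log q$. If a group is aligned in both runs, then either its two targets agree or one of its choices differs between the runs. Hence
$$2\sigma-1\le\chi+(q-1)\Delta.\tag{12}$$

Add (10) and (11), and use $\eta\le2q^{-3}$ and $h\le N$. Then apply (12):
$$\frac{B_X+B_Y}{N\log q}\ge2q-2+(q-1)\Delta-\sigma-o(1)\ge2q-\frac52-o(1).$$
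Comparing with (9), for all large $q$ we get
$$B_X+B_Y\ge\Big(1+\frac1{5q}\Big)B.$$

**Choice of parameters.** Let $m\to\infty$, let $q$ be a prime between $2^m$ and $2^{m+1}$, and let $L=\lceil F^{(2\beta-1)/(1-\beta)}\rceil$. Since $((q-1)/m)^m\le v\le F$, we have $v=F^{1-o(1)}$. It follows that
$$n=F^{1/(1-\beta)+o(1)},\qquad G=n^{\beta+o(1)},\qquad q=n^{o(1)}.$$
By (9), $B=\Theta(nG\log q)=n^{1+\beta+o(1)}$. Also $h=G^2v/F=n^{2\beta+o(1)}$. Taking $\theta=q^{-3}$ proves part (1).

**Part (2).** Give every user and every item $n/2$ independent uniform bits. Let the correct answer to $(i,j)$ be $X_i[j]\oplus Y_j[i]$. Storing all answers takes $B=n^2/4$ bits.

Consider a table with header size $h$ and loss $\eta\le1/2$. The user rows together with $(\bar H,Y)$ determine guesses for all $B$ user bits, with average error $\eta$. Fano's inequality gives $B_X+h\ge B(1-h_2(\eta))$. The same bound holds for $B_Y+h$. Adding the two proves the claim. ∎

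### D. Proofs of the Corollaries

**Proof of Corollary 1.1.** Fix a large $K$. Call a pair *heavy* if its probability exceeds $K/B$, *light* if it is below $1/(KB)$, and *intermediate* otherwise.

There are at most $B/K$ heavy pairs. Store the best prediction for each of them in the header. The restriction of $\Pi$ to the light pairs has $\rho\le1/(KB)$. If it is nonzero, apply Theorem 1(1) to it with $\varepsilon=K^{-1/7}$. Condition (1) holds for large $K$. This adds $O(BK^{-1/7}+1)$ header bits and at most $K^{-1/7}$ loss. The rows have size at most $(1+o(1))B$.

It remains to show that the intermediate pairs have probability $o(1)$ for fixed $K$. There are three cases.

- *Some exponent exceeds 1.* For every $\zeta>0$ there is a $c>0$, independent of $m$, such that the object queried from that feature has popularity at least $c$ with probability at least $1-\zeta$. The other object of an intermediate pair must then have popularity at most $K/(cB)$. This has probability at most $mK/(cB)\to0$.
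- *Some exponent equals 1.* Fix the object from the other feature. The ranks that give an intermediate pair lie in an interval $[i_0,K^2i_0]$. Its probability is $O(\log K/\log m)$.
- *Both exponents are below 1.* Choose $s>1$ with $s\max(\alpha_1,\alpha_2)<1$. Then $\sum_e\Pi(e)^s=O(m^{2-2s})$. There are at most $KB$ intermediate pairs. By Hölder's inequality, their probability is $O((KB/m^2)^{1-1/s})\to0$.

Finally, let $K\to\infty$ slowly. ∎

**Proof of Corollary 1.2.** Given a protocol, store for each object the message that its player would send, using the same public randomness for all objects. This table has the loss of the protocol and $m$ times its cost.

Conversely, take the table of Theorem 1(2). The players use public randomness to pick a uniform index in each feature. Each player sends the row of that index, computed from the player's own latent. This protocol has the loss of the table and $1/m$ times its size. ∎

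**Proof of Corollary 1.3.** Fix all channels but $c_i$. The objective in (4) is then the integral of a continuous function of the posterior of $x_i$, and the only constraint is that the mean posterior is $P_i$. By Carathéodory's theorem, $c_i$ can be replaced, without changing the objective, by a channel with at most one more output than it has inputs. Doing this for each $i$ reduces (4) to a continuous problem on a compact set. So a minimizer $c$ exists, and Lemma 1 turns it into the stated table.

Now take a model of size $B$ and loss $D$. For each value of $\Theta$, the proof of Theorem 1(2) gives a family of independent channels, with constant outputs on $S$. Averaged over $\Theta$, their loss is at most $D+2\varepsilon$ and their total information is at most $B$. By the minimality of $c$,
$$\mathcal L(c)+\lambda B\le D+2\varepsilon+\lambda B.$$
This proves part (1).

For part (2), fix the minimizing channels outside feature $f$. By homogeneity, $\mathcal L(c)=\sum_{i\in f}p_i\,d_f(c_i)$. Here $d_f(c')$ is the least expected loss of a query whose object from $f$ is described through the channel $c'$, and it does not depend on $i$.

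Let $D_f(b)$ be the infimum of $d_f(c')$ over channels with mutual information at most $b$. It is nonincreasing, and it is convex by time sharing. Each $c_i$ minimizes $p_id_f(c')+\lambda I(x_i;U_i)$ over all channels $c'$. Hence $b_i$ minimizes $p_iD_f(b)+\lambda b$. ∎
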